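# Distribution-Free Inference with the Modified Causal Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals from honest forests usually rest on limit theorems that require a covariate density bounded away from zero and infinity. For the Modified Causal Forest (*mcf*), Lechner and Mareckova (2024) assume independent uniform covariates and nearly even splits. This paper proves a studentized central limit theorem for the individualized effects of the *mcf* that allows any split fraction and an arbitrary joint distribution of the covariates. It holds at all evaluation points outside a set of polynomially small probability. The valid range of subsampling rates is determined exactly, apart from its endpoint, in two regimes. With a fixed or slowly growing number of trees, the range is given by the binary entropy of the split fraction. With an unrestricted number of trees it is strictly smaller, so adding trees can destroy coverage. Screening the trees by leaf radius restores the larger range.

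**Keywords:** Causal machine learning, individualized treatment effects, honest forests, subsampling

**JEL classification:** C14, C21

## 1. Introduction

Causal forests are widely used to learn how the effect of a policy or a medical treatment differs between individuals. Since these effects are never observed, the estimates cannot be checked against a hold-out sample, and users depend on asymptotic theory. That theory is usually stated for covariates that are spread evenly over a cube. Covariates in applications include indicators, variables with mass points, and variables that are functions of each other.

The Modified Causal Forest (*mcf*) of Lechner (2018) grows its trees on one half of a sample of size $N$ and fills the leaves with the other half. Each tree uses about $N^{\beta_1}$ observations of the first half and $N^{\beta_2}$ of the second. The main theorem of Lechner and Mareckova (2024, Theorem 2; abbreviated as LM24) asserts asymptotic normality of the estimated individualized average treatment effect (IATE) for $p$ independent uniform covariates, provided that

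$$\frac12<\beta_1<\beta_2<\Big(1+\frac2p\Big)\rho\,\beta_1,\qquad \rho=\frac{\log(1-\alpha)}{\log\alpha}.\tag{1}$$

Here $\alpha$ is the smallest share of observations that a split may leave on one side. The range (1) is empty unless $\rho>p/(p+2)$.

This paper makes two contributions. The first is a central limit theorem, with a computable standard error, that needs no covariate density, no independence between covariates and no lower limit on $\alpha$. Only a positive share of the splits has to be balanced. The normal approximation holds outside a set of evaluation points of polynomially small probability, with constants that do not depend on the covariate distribution. The second contribution is to show that the resulting rate conditions are sharp. The same argument shows that (1) is not sufficient in general, because it ignores how often each covariate is split.

The results have three practical implications. First, small values of $\alpha$ cost much less than existing bounds suggest. Second, more trees are not always safer, because a very large forest contains rare elongated leaves that can dominate its bias. Third, discarding the trees with the widest leaves at the evaluation point removes this problem.

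Section 2 reviews earlier work and Section 3 gives the causal framework. Section 4 defines the estimator and states the guarantees. Section 5 concludes. All proofs are in Appendix A.

## 2. Review of inference with honest forests

### 2.1 Asymptotic normality

Let $q=\pi/p$ be a lower bound on the probability of splitting along a given covariate. Wager and Athey (2018; abbreviated as WA18) prove asymptotic normality at a fixed point for uniform covariates, $\alpha\le0.2$ and subsamples of size $N^\beta$ with $1<1/\beta<1+q\rho$. Athey, Tibshirani, and Wager (2019) extend this to local moment conditions.

Young and Bühlmann (2025) widen the range to $1/\beta<1+2q\rho$. They assume a density bounded above and below, and a deterministic quota of splits for each covariate on every path of a tree. Huo, Fan, and Han (2023) study causal forests whose covariates have a density on a smooth manifold. We know of no corresponding result for an arbitrary covariate distribution.

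The lower bound on the variance in WA18 counts the potential nearest neighbours of Lin and Jeon (2006), and this count uses the density. We replace it by a pigeonhole argument based on the decomposition of a box into dyadic boxes, a device from range searching (Bentley, 1979).

### 2.2 Size of the leaves

Devroye, Györfi, and Lugosi (1996, Chapter 20) prove consistency of median trees by summing side lengths over all cells. Bazzani and Dasgupta (2026) bound the expected diameter of the cell of a random point in a $k$-d tree with cyclic splits, for any absolutely continuous distribution on the cube.

For centred trees, which ignore the data, Bettinger, Portier, and Saumard (2025) obtain nearly minimax almost sure rates, whereas the mean squared error of centred forests converges more slowly (Klusowski, 2021). Typical and expected leaf sizes are therefore known to differ in that model.

Our bias bound combines the summation over cells with fractional moments, as used for multiplicative cascades by Kahane and Peyrière (1976). The combination covers uneven, outcome-dependent splits and gives the exact exponents.

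## 3. Causal framework

### 3.1 The potential outcome model

The treatment $D$ takes values in $\{0,\dots,M-1\}$, and $Y^d$ is the potential outcome under treatment $d$. The covariates $X=(X^{(1)},\dots,X^{(p)})$, with $p\ge2$ fixed, have distribution $P$ on $\mathbb R^p$. We observe $N$ independent copies of $(X,D,Y)$. For two treatments $m\ne l$, the parameter of interest is

$$\theta(x)=IATE(m,l;x)=E(Y^m-Y^l\mid X=x).$$

### 3.2 Identifying and regularity assumptions

Assume that $Y=Y^D$, that each $Y^d$ is independent of $D$ given $X$, and that $\Pr(D=d\mid X)\ge\varepsilon>0$ for all $d$. Then $\theta=\mu_m-\mu_l$, where $\mu_d(x)=E(Y\mid X=x,D=d)$.

Put $e=Y-\mu_D(X)$. For some $K<\infty$ and $\delta\in(0,1]$, we also assume the following.

- **Moments.** $E(e^2\mid X,D)\ge1/K$ and $E(|e|^{2+\delta}\mid X,D)\le K$.
- **Smoothness.** There are nondecreasing functions $g_j$ with $E\exp|g_j(X^{(j)})|\le K$ such that, for all $d$ and all $x,y$ in a set of $P$-probability one,
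$$|\mu_d(x)-\mu_d(y)|\le K\sum_{j=1}^p|g_j(x^{(j)})-g_j(y^{(j)})|.$$

If $g_j$ is the identity, smoothness means Lipschitz continuity together with exponential tails of the covariates. Other choices of $g_j$ allow jumps in $\mu_d$ or heavy tails. Nothing else is assumed about $P$, which may be discrete, singular or a mixture.

## 4. Estimation and inference

### 4.1 Modified Causal Forest

The sample is divided once into a training half and an estimation half. Tree $b=1,\dots,B$ receives a training subsample of size $s_1$ and an estimation subsample $I_b$ of size $s_2$. Their indices are drawn without replacement and independently of the data. Splits are parallel to the axes, so all nodes are boxes, that is, products of intervals. As in the theory of LM24, the outcomes are not locally centred.

Let $S_b(x)$ be the leaf containing $x$, and let $n_b^d(x)$ count the observations of $I_b$ in this leaf with treatment $d$. A tree is *usable* at $x$ if $n_b^m(x)\ge1$ and $n_b^l(x)\ge1$. With $\mathcal B(x)$ the set of usable trees, define for $d\in\{m,l\}$

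$$w_i^d(x)=\frac1{|\mathcal B(x)|}\sum_{b\in\mathcal B(x)}\frac{\mathbf 1(i\in I_b,\ X_i\in S_b(x),\ D_i=d)}{n_b^d(x)},\qquad \hat\mu_d(x)=\sum_iw_i^d(x)Y_i.$$

Put $w_i=w_i^m-w_i^l$. The estimator, its variance estimator and the $t$-statistic are

$$\hat\theta(x)=\sum_iw_i(x)Y_i,\qquad \hat V(x)=\sum_{i:\,w_i(x)\ne0}w_i(x)^2\big(Y_i-\hat\mu_{D_i}(x)\big)^2,\qquad T(x)=\frac{\hat\theta(x)-\theta(x)}{\hat V(x)^{1/2}}.$$

Undefined quantities are set to zero. The estimator $\hat\theta$ is that of LM24, with a convention for empty leaves. The residual-based $\hat V$ differs from their nearest-neighbour variance estimator.

Fix $\alpha\in(0,1/2)$ and $\pi\in(0,1]$, and recall that $q=\pi/p$. Let $\nu\ge1$ be the minimum leaf size. A node is *large* if it contains more than $\nu(\log N)^2$ observations of every treatment from the training subsample. A split is *balanced* if each child receives at least a share $\alpha$ of the node's training observations.

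**DEFINITION 1.** A tree is *honest* if it is a function of its training subsample and of auxiliary randomness that is independent of the data.

**DEFINITION 2.** A tree is *$\nu$-grown* if every leaf contains at least $\nu$ training observations and no leaf is large.

**DEFINITION 3.** A tree is *$(\alpha,\pi)$-random-split* if the following holds for every large node and every covariate $j$ that is not almost surely constant on that node. Given the training subsample and the splits at the node's ancestors, the node receives a balanced split along $j$ with probability at least $q$.

The trees of LM24 satisfy these definitions when their random-split condition is read conditionally on earlier splits, as it is used in WA18. Symmetry is not needed, and the remaining splits may be arbitrarily uneven.

If ties prevent balanced splits, they can be broken at random, for the evaluation point as well. This amounts to replacing $X^{(j)}$ by its distributional transform $U^{(j)}$, which is uniform and satisfies $X^{(j)}=F_j^{-1}(U^{(j)})$ for the marginal distribution function $F_j$ (Rüschendorf, 2009). Smoothness then holds with $g_j\circ F_j^{-1}$.

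A tree has at most $s=s_1/\nu$ leaves. We assume

$$s\asymp N^{\beta_1},\qquad s_2\asymp N^{\beta_2},\qquad 0<\beta_1<\beta_2\le1.$$

For fixed $\nu$ this is the setting of LM24. Subsamples proportional to $N$ are covered by letting $\nu$ grow.

### 4.2 Theoretical guarantees

Let $X_0\sim P$ be an evaluation point independent of everything else. An event holds *with high probability* (whp) if its probability is at least $1-N^{-c}$ for some $c>0$ and all large $N$. We write $U\preceq V$ if, for every $\eta>0$, $U\le N^\eta V$ whp. In all positive results, constants may depend on $\eta,p,M,\varepsilon,K,\delta,\alpha,\pi$ and the sequences $s,s_2,B,\nu$. They do not otherwise depend on the distribution of the data or on the splitting rule.

Write

$$H(a)=-a\log_2a-(1-a)\log_2(1-a),\qquad H_\infty(a)=-\log_2(1-a),\qquad \Gamma(h)=\frac{qh}{1-q+qh}.$$

The two exponents of this paper are

$$\kappa=\Gamma(H(\alpha))\qquad\text{and the root }\gamma\in(0,1)\text{ of}\qquad q(1-\alpha)^{1-\gamma}+(1-q)2^\gamma=1.$$

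The inequality of arithmetic and geometric means gives $\gamma\le\Gamma(H_\infty(\alpha))<\kappa$.

The first result concerns

$$R(x)=\sum_i|w_i(x)|\,|\mu_{D_i}(X_i)-\mu_{D_i}(x)|,$$

which bounds the bias given the trees, the covariates and the treatments.

**THEOREM 1.** Let the assumptions of Section 3.2 and Definitions 1–3 hold. Then $R(X_0)\preceq s^{-\gamma}$ for every sequence $B$. If $\log B=o(\log N)$, then $R(X_0)\preceq s^{-\kappa}$.

The entropy appears because a random point enters each child with probability equal to the child's share of the mass. A bound at a fixed point must instead allow for the least favourable child at every split.

The second result is the main theorem. Put $\Delta_N(x)=\sup_z|\Pr(T(x)\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function.

**THEOREM 2.** Let the assumptions of Section 3.2 and Definitions 1–3 hold. Suppose that either

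- (a) $\log B=o(\log N)$ and $\beta_1<\beta_2<(1+2\kappa)\beta_1$, or
- (b) $B$ is arbitrary and $\beta_1<\beta_2=1<(1+2\gamma)\beta_1$.

Then there is $c>0$ such that, for all large $N$,

$$\int\Delta_N(x)\,dP(x)\le N^{-c}.$$

Moreover, $s/s_2\preceq\hat V(X_0)\preceq s/s_2$.

By Markov's inequality, $\Delta_N(x)\le N^{-c/2}$ for every $x$ outside a nonrandom set of $P$-probability at most $N^{-c/2}$. The usual intervals thus have asymptotically exact coverage at each of these points. Appendix A.3 shows that the exceptional set in (a) cannot be dropped.

Both ranges are nonempty for all $p$, $\alpha$ and $\pi$. Under (a) with $\beta_2=1$, the length of the intervals can be brought arbitrarily close, in exponent, to $N^{-\kappa/(1+2\kappa)}$. For $\pi=1$ and $\alpha\uparrow1/2$, this approaches the minimax rate $N^{-1/(p+2)}$ for Lipschitz functions (Stone, 1980).

The larger range can be recovered for any number of trees. Define the radius of tree $b$ at $x$ as $\max\{\|X_i-x\|_1:i\in I_b,\ X_i\in S_b(x)\}$. The *screened mcf* replaces $\mathcal B(x)$ by its $\lceil|\mathcal B(x)|/2\rceil$ members of smallest radius, with ties broken by index.

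**COROLLARY 1.** If the $g_j$ are the identity, Theorem 2(b) holds for the screened *mcf* with $\kappa$ in place of $\gamma$.

The method also covers the quota trees of Young and Bühlmann (2025).

**COROLLARY 2.** Replace Definition 3 by the requirement that all splits are balanced and that, on every path from the root to a leaf, each covariate receives at least a share $q$ of the splits. Then Theorems 1 and 2 hold with $\gamma$ replaced by $\Gamma(H_\infty(\alpha))$, which exceeds $q\rho$.

In the design of LM24 there is also a statement without an exceptional set.

**PROPOSITION 1.** In the setting of Theorem 1, let $P$ be uniform on $[0,1]^p$ and let the $\mu_d$ be Lipschitz there. Let $\nu$ be fixed and let all splits of large nodes be balanced. If $\log B=o(\log N)$ and $\beta_1<\beta_2<(1+2\Gamma(\rho))\beta_1$, then $\sup_{x\in[0,1]^p}\Delta_N(x)\le N^{-c}$ for some $c>0$ and all large $N$.

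For $\pi=1$ we have $1+2\Gamma(\rho)\ge1+2\rho/p>(1+2/p)\rho$, so this range strictly contains (1).

The last result shows that neither exponent in Theorem 2 can be increased.

**THEOREM 3.** Fix $p$, $\alpha$, $\pi$ and $\nu$. In each of the following cases there are a distribution satisfying Section 3.2 and a splitting rule satisfying Definitions 1–3 with the stated property.

- (a) If $\log B=o(\log N)$ and $\beta_2>(1+2\kappa)\beta_1$, then $|T(X_0)|\to\infty$ in probability and $\Pr(\hat\theta(0)>\theta(0))\to1$. Here $P$ is uniform on $[0,1]^p$.
- (b) If $B\ge N$ and $\beta_2=1>(1+2\gamma)\beta_1$, then $\liminf_N\int\Delta_N\,dP>0$.

Part (a) shows that, with few trees, uniform covariates are already least favourable. Allowing arbitrary $P$ therefore costs nothing in the exponent.

Part (a) also contradicts Theorem 2 of LM24 for fixed $B$ and small $\pi$. Take $p=2$, $\alpha=0.45$, $\pi=0.2$, $\beta_1=3/4$ and $\beta_2=1$. Condition (1) holds because $(1+2/p)\rho\approx1.497$, while $1+2\kappa\approx1.199<4/3$. The error at the origin is then positive with probability tending to one, so no normalization gives a standard normal limit. The step that fails in LM24 is the reduction to $\pi=1$ in the proof of their bias bound.

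Finally, suppose that $\beta_2=1$ and $1+2\gamma<1/\beta_1<1+2\kappa$. In the example of part (b), the normal approximation holds with 1,000 trees and fails with $N$ trees.

### 4.3 Overview

Table 1 compares the upper limits for $\beta_2/\beta_1$. A larger limit permits larger leaves and shorter intervals.

**Table 1: Upper limits for $\beta_2/\beta_1$ when $p=5$ and $\pi=1$**

| Result | Covariates | Points | $\alpha=0.05$ | $\alpha=0.2$ | $\alpha=0.45$ |
|---|---|---|---|---|---|
| LM24, as stated | uniform | all | empty | empty | 1.048 |
| WA18 | uniform | all | 1.003 | 1.028 | not covered |
| Young and Bühlmann, quota trees | density bounded above and below | all | 1.007 | 1.055 | 1.299 |
| Proposition 1 | uniform | all | 1.009 | 1.067 | 1.315 |
| Theorem 2(b) | arbitrary | most | 1.035 | 1.133 | 1.277 |
| Corollary 2, quota trees, any $B$ | arbitrary | most | 1.036 | 1.149 | 1.355 |
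| Theorem 2(a), Corollary 1 | arbitrary | most | 1.134 | 1.306 | 1.398 |

*Note:* The second and third rows concern forests that divide each subsample of size $N^\beta$ anew. They report the limit for $1/\beta$, which corresponds to $\beta_2=1$.

## 5. Conclusion

Inference on individualized effects with the *mcf* does not require a covariate density. At most evaluation points, the guaranteed range of subsampling rates depends only on the split fraction, the splitting probability and the number of trees. The range is sharp both for few trees and, with $\beta_2=1$, for an unrestricted number of trees.

Several questions remain open. We have not settled the endpoints of the ranges or optimized the exponent $c$. For $B=N^b$ with small $b>0$, inequality (4) below interpolates between the two bias bounds, but we do not know whether it is sharp. Group and population averages, as well as local centring, are not treated here.

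## References

Athey, S., Tibshirani, J., & Wager, S. (2019). Generalized random forests. *Annals of Statistics*, 47, 1148–1178.

Bazzani, M., & Dasgupta, S. (2026). Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

Bentley, J. L. (1979). Decomposable searching problems. *Information Processing Letters*, 8, 244–251.

Bettinger, J., Portier, F., & Saumard, A. (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.

Huo, Y., Fan, Y., & Han, F. (2023). On the adaptation of causal forests to manifold data. arXiv:2311.16486.

Kahane, J.-P., & Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22, 131–145.

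Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *Proceedings of AISTATS*.

Lechner, M. (2018). Modified causal forests for estimating heterogeneous causal effects. arXiv:1812.09487.

Lechner, M., & Mareckova, J. (2024). Comprehensive causal machine learning. arXiv:2405.10198.

Lin, Y., & Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101, 578–590.

Petrov, V. V. (1975). *Sums of independent random variables*. Springer.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 3921–3927.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8, 1348–1360.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.

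Wager, S., & Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113, 1228–1242.

Young, E. H., & Bühlmann, P. (2025). Clustered random forests with correlated data for optimal estimation and inference under potential covariate shift. arXiv:2503.12634.

## Appendix A: Proofs

Throughout, $N$ is large, $\eta>0$ is small, and the constants $c$ and $C$ may change from line to line. The *mass* of a box $A$ is $P(A)$, and $\|w\|$ is the Euclidean norm of the weights. An omitted evaluation point is $X_0$.

### A.1 Proofs for Theorem 1

We first relate counts to masses, then bound the widths of the leaves, and finally show that most trees are usable. Put

$$\lambda_N=\frac{2(\log N)^2}{\varepsilon s}.$$

Consider the events $F=\{X\in A\}$ and $F=\{X\in A,D=d\}$, where $A$ is a box. A sample of size $n\le N$ is *typical* if the relative frequency $\hat P(F)$ of each such event satisfies

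$$|\hat P(F)-\Pr(F)|\le C_0\left(\sqrt{\frac{\Pr(F)\log N}{n}}+\frac{\log N}{n}\right).\tag{2}$$

**LEMMA 1.** For a suitable $C_0=C_0(p,M)$, an i.i.d. sample is typical with probability at least $1-N^{-2}$. On a typical sample, the following hold uniformly over boxes.

- (a) Let $P(A)\ge(\log N)^2/n$. The counts in $A$ are $1+o(1)$ times their expectations, and the empirical share of any box $A'\subset A$ is within $o(1)$ of its population share. Both statements hold overall and within each treatment.
- (b) If $n\ge s$ and $P(A)\le\lambda_N$, then $A$ contains at most $2n\lambda_N$ observations.
- (c) For a training subsample, every node of mass above $\lambda_N$ is large, and every large node has mass at least $(\log N)^2/s$.

**Proof:** We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). If a class of sets picks out at most $\mathsf S$ subsets of any $2n$ points, then with probability at least $1-2\tau$ all its members satisfy

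$$|\hat P(F)-\Pr(F)|\le2\sqrt{\max\{\hat P(F),\Pr(F)\}\log(4\mathsf S/\tau)/n}.$$

Here $\mathsf S\le(M+1)(2n+1)^{2p}$. Taking $\tau=N^{-2}/2$ and solving for $\hat P(F)$ gives (2).

Parts (a) and (b) follow from (2) and $\Pr(X\in A,D=d)\ge\varepsilon P(A)$. For (c), a node of mass above $\lambda_N$ has at least $(2-o(1))\nu(\log N)^2$ observations of each treatment. A node of mass below $(\log N)^2/s$ has at most $(1+o(1))\nu(\log N)^2$ observations in total, and $M\ge2$. ∎

Let $\bar g_j$ be $g_j$ truncated to $[-3\log N,3\log N]$. Define the *width* $\ell_j(A)$ as the essential supremum minus the essential infimum of $\bar g_j(X^{(j)})$ on $\{X\in A\}$, and as zero if $P(A)=0$. A child is never wider than its parent. After a split along $j$, the $j$-widths of the two children sum to at most that of the parent.

For $0<u<t\le1$, put

$$\psi_{t,u}(a)=\begin{cases}\big(a^r+(1-a)^r\big)^{1-t}\ \text{ with } r=\dfrac{1-u}{1-t},&t<1,\\[2mm] \max(a,1-a)^{1-u},&t=1.\end{cases}$$

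This function is continuous, symmetric about $1/2$, decreasing on $(0,1/2]$ and at most one.

**LEMMA 2.** Suppose that

$$q\,\psi_{t,u}(\alpha)+(1-q)2^u<1.\tag{3}$$

Then $E\,\ell_j(S_b(X_0))^t\le C(\log N)^3s^{-u}$ for all $j$ and $b$.

**Proof:** Choose $\alpha'<\alpha$ for which (3) still holds, and condition on a typical training subsample. Let $\Pi_k$ be the partition after $k$ generations of the tree, where a node is frozen as soon as its mass is at most $\lambda_N$. By Lemma 1(c), every node that is not frozen is large and is therefore split. Define

$$G_k=\sum_{A\in\Pi_k}P(A)^{1-u}\ell_j(A)^t.$$

Terms with $\ell_j(A)=0$ remain zero. Suppose that $\ell_j(A)>0$ and that $A$ is split into children with mass shares $a$ and $1-a$. Any split multiplies the contribution of $A$ by at most

$$a^{1-u}+(1-a)^{1-u}\le2^u.$$

For a balanced split along $j$, Lemma 1(a) gives $a\in[\alpha',1-\alpha']$. The relative widths $y_1,y_2$ of the children satisfy $y_1+y_2\le1$. By Hölder's inequality, the factor is then

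$$a^{1-u}y_1^t+(1-a)^{1-u}y_2^t\le\psi_{t,u}(a)\le\psi_{t,u}(\alpha').$$

Given the splits at the ancestors of $A$, the expected factor is thus at most $q\psi_{t,u}(\alpha')+(1-q)2^u<1$. Summing over the positions of the nodes gives $EG_{k+1}\le EG_k\le G_0\le6\log N$.

After $s_1$ generations, all nodes are frozen and every leaf lies in one of them. Since $X_0$ is independent of the tree,

$$E\big[\ell_j(S_b(X_0))^t\mid\text{tree}\big]\le\sum_{A\in\Pi_{s_1}}P(A)\ell_j(A)^t\le\lambda_N^u\,G_{s_1}.$$

Atypical subsamples add at most $6N^{-2}\log N$ to the expectation. ∎

**LEMMA 3.** Whp $|\mathcal B|\ge7B/8$. Moreover, $\|w\|^2\le2\max_i|w_i|\preceq s/s_2$.

**Proof:** Given the tree, the number of observations of $I_b$ with treatment $d$ in a leaf $A$ is binomial, with success probability at least $\varepsilon P(A)$. A binomial variable $Z$ with parameters $n$ and $\varpi$ satisfies $E(1+Z)^{-1}\le1/(n\varpi)$. Weighting the at most $s$ leaves by their masses gives $E(1+n_b^d)^{-1}\le s/(\varepsilon s_2)$. By Markov's inequality,

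$$\Lambda:=\frac1B\sum_b\sum_{d\in\{m,l\}}\frac1{1+n_b^d}\preceq\frac{s}{s_2}.$$

The share of unusable trees is at most $\Lambda$. Also $|w_i|\le2\Lambda B/|\mathcal B|$ and $\sum_i|w_i|\le2$. ∎

**Proof of Theorem 1:** With probability $1-O(N^{-2})$, the truncation of the $g_j$ affects neither $X_0$ nor any estimation observation. These points are independent of the trees, so almost surely their values $\bar g_j$ lie within the essential ranges of their leaves. Smoothness and Lemma 3 then give, whp,

$$R\le3K\bar\ell,\qquad \bar\ell=\frac1B\sum_b\sum_j\ell_j(S_b(X_0)).$$

Since $y\mapsto y^t$ is subadditive, Lemma 2 gives $E\bar\ell^{\,t}\le CB^{1-t}(\log N)^3s^{-u}$. Hence, whenever (3) holds,

$$R\preceq B^{(1-t)/t}s^{-u/t}.\tag{4}$$

For $t=1$, condition (3) says that $u<\gamma$. Letting $u\uparrow\gamma$ proves the first claim.

For the second claim, put $u=vt$ with $0<v<\kappa$. As $t\downarrow0$, we have $r=1+(1-v)t+O(t^2)$, and the left side of (3) equals

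$$1-t\log2\,\big[q(1-v)H(\alpha)-(1-q)v\big]+O(t^2).$$

The bracket is positive exactly when $v<\kappa$. Thus (3) holds for a small fixed $t$. Since $B^{(1-t)/t}=N^{o(1)}$, (4) gives $R\preceq s^{-v}$. Let $v\uparrow\kappa$. ∎

### A.2 Proofs for Theorem 2 and its extensions

The main step is to show that averaging over trees cannot make the variance polynomially smaller than $s/s_2$.

**LEMMA 4.** If $\log B=o(\log N)$ or $\beta_2=1$, then $s/s_2\preceq\|w\|^2$.

**Proof:** Under the distributional transform, every box for $X$ corresponds to a box for $U$ that almost surely contains the same observations. We may therefore assume in this proof that the marginals of $P$ are uniform on $(0,1]$.

Let $h=\lceil2\log_2N\rceil$. Call a box *dyadic* if its sides have the form $((k-1)2^{-i},k2^{-i}]$ with $0\le i\le h$. Each point lies in exactly $L=(h+1)^p$ dyadic boxes. An interval contains at most two maximal dyadic intervals of each length, and these cover it up to a length of $2N^{-2}$. Each leaf is therefore a disjoint union of at most $2^pL$ dyadic *pieces* and a remainder of mass at most $2pN^{-2}$.

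Fix $\eta<\beta_2-\beta_1$. Call tree $b$ *good* if both of its subsamples are typical and $X_0$ lies in a piece $Q_b$ of mass at least $N^{-\eta}/s$. A tree has at most $2^pLs$ pieces, so it fails to be good with probability at most

$$2N^{-2}+2psN^{-2}+2^pLN^{-\eta}.$$

By Markov's inequality, whp at least $7B/8$ trees are good.

For a good tree, Lemma 1 gives $P(Q_b)\le P(S_b)\le\lambda_N$ and $n_b^m\le2s_2\lambda_N$. It also shows that $Q_b$ contains at least $\varepsilon s_2N^{-\eta}/(2s)$ observations of $I_b$ with each treatment. In particular, good trees are usable.

We now use only that at least $B/4$ good trees enter the forest average. By the pigeonhole principle, a set $\mathcal C$ of at least $B/(4L)$ of them share the same piece $Q_b=Q$. Put

$$v_i=\frac1B\sum_{b\in\mathcal C}\frac{\mathbf 1(i\in I_b,\ X_i\in Q,\ D_i=m)}{n_b^m}.$$

Then $0\le v_i\le|w_i|$ and

$$\sum_iv_i\ge\frac{\varepsilon N^{-\eta}}{16Ls\lambda_N}\ge N^{-2\eta}.$$

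At most $2Bs_2\lambda_N$ of the $v_i$ are nonzero. The whole estimation half is typical whp, and then Lemma 1(b) also bounds their number by $N\lambda_N$. Under either hypothesis, one of these two bounds is at most $N^\eta s_2/s$. The Cauchy–Schwarz inequality gives $\|w\|^2\ge N^{-5\eta}s/s_2$. ∎

Let $\mathcal G$ be generated by the training half, all subsample indices and auxiliary randomness, the evaluation point, and the covariates and treatments of the estimation half. The weights and $R$ are $\mathcal G$-measurable. Given $\mathcal G$, the errors $e_i$ of the estimation half are independent with mean zero.

**LEMMA 5.** Let the evaluation point be $X_0$ or a fixed point. Suppose that, for some $a>0$, whp $w\ne0$ and

$$\max\left\{\|w\|,\ \frac{\max_i|w_i|}{\|w\|},\ \frac{R}{\|w\|}\right\}\le N^{-a}.\tag{5}$$

Then $E\sup_z|\Pr(T\le z\mid\mathcal G)-\Phi(z)|\le N^{-c}$, and whp $\hat V\asymp\|w\|^2$.

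**Proof:** We work conditionally on $\mathcal G$, on the event (5). The moment assumptions give $\sigma^2:=\operatorname{Var}(\sum_iw_ie_i)\asymp\|w\|^2$ and

$$\mathcal L:=\sigma^{-2-\delta}\sum_iE|w_ie_i|^{2+\delta}\le CN^{-a\delta}.$$

By the Berry–Esseen inequality (Petrov, 1975, Chapter V), the distribution function of $\sum_iw_ie_i/\sigma$ is uniformly within $C\mathcal L$ of $\Phi$. Also,

$$\Big|\hat\theta-\theta-\sum_iw_ie_i\Big|\le R\le CN^{-a}\sigma.$$

For independent centred variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum_i\zeta_i|^r\le2\sum_iE|\zeta_i|^r$. It gives

$$E\Big|\sigma^{-2}\sum_iw_i^2e_i^2-1\Big|^{1+\delta/2}\le C\mathcal L.$$

The triangle inequality for the Euclidean norm gives

$$\Big|\hat V^{1/2}-\Big(\sum_iw_i^2e_i^2\Big)^{1/2}\Big|\le R+\|w\|\max_{d\in\{m,l\}}|\hat\mu_d-\mu_d|.$$

The right side has expectation at most $R+\|w\|(R+C\|w\|)\le CN^{-a}\sigma$. By Markov's inequality, $|\hat V^{1/2}/\sigma-1|\le N^{-c}$ with conditional probability at least $1-N^{-c}$. Since $\Phi'(z)$ and $z\Phi'(z)$ are bounded, the conditional distribution function of $T$ is uniformly within $N^{-c}$ of $\Phi$. The complement of (5) has polynomially small probability. ∎

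**Proof of Theorem 2:** By Lemmas 3 and 4, $\|w\|$ equals $N^{-(\beta_2-\beta_1)/2}$ up to factors $N^{\pm\eta}$, and $\max_i|w_i|\preceq N^{-(\beta_2-\beta_1)}$. The rate conditions say that $\kappa\beta_1$ in case (a), and $\gamma\beta_1$ in case (b), exceed $(\beta_2-\beta_1)/2$. Theorem 1 therefore completes the verification of (5). Since $X_0$ is $\mathcal G$-measurable and independent of the data and the trees,

$$\int\Delta_N\,dP=E\sup_z|\Pr(T\le z\mid X_0)-\Phi(z)|\le E\sup_z|\Pr(T\le z\mid\mathcal G)-\Phi(z)|.$$

Lemma 5 gives both claims. ∎

**Proof of Corollary 1:** Apply Lemma 2 with $u/t$ close to $\kappa$. Each tree then has radius above $N^\eta s^{-\kappa}$ with polynomially small probability, so whp at most $B/8$ trees do. Since whp $|\mathcal B|\ge7B/8$, none of them is retained, and $R\preceq s^{-\kappa}$.

Screening at most doubles each absolute weight, so the bounds of Lemma 3 on the weights persist. Whp at least $7B/16-B/8\ge B/4$ retained trees are good, so the proof of Lemma 4 applies. The screened weights are $\mathcal G$-measurable, and we conclude as for Theorem 2. ∎

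**Proof of Corollary 2:** Let $n(A)$ be the depth of a node and $n_j(A)$ the number of splits along $j$ above it. Multiply its term in $G_k$ by $2^{u(n_j(A)/q-n(A))}$. A split along another covariate now has a factor of at most one. A split along $j$ has a factor of at most $2^{u(1-q)/q}\psi_{t,u}(\alpha')$. Hence $G_k$ is nonincreasing, for $\alpha'$ close to $\alpha$, if

$$\psi_{t,u}(\alpha)^q\,2^{u(1-q)}<1.\tag{6}$$

A frozen node has $O(\nu(\log N)^2)$ training observations, so only $O(\log\log N)$ generations of balanced splits lie below it. The quota then gives $n_j(A)\ge qn(A)-O(\log\log N)$, and the new multiplier is at least $(\log N)^{-C}$. Lemma 2 therefore holds under (6), with a higher power of $\log N$.

Condition (3) implies (6), and for $t=1$ condition (6) reads $u<\Gamma(H_\infty(\alpha))$. No other step uses Definition 3. Finally, $\Gamma(h)\ge qh$ for $h\le1$, and $H_\infty(\alpha)>\rho$. ∎

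**Proof of Proposition 1:** All bounds below are uniform in $x$, and widths are side lengths.

The leaf $S_b(x)$ contains a training point $X_i$, so its mass is at least $\prod_j|X_i^{(j)}-x^{(j)}|$. For a uniform point and any $a\in(0,1)$, this product has a bounded moment of order $-a$. Therefore

$$\Pr\big(P(S_b(x))<N^{-\eta}/s\big)\le Cs_1(N^{-\eta}/s)^a,$$

which is polynomially small for $a$ close to one. By a union bound, whp all subsamples are typical and

$$N^{-\eta}/s\le P(S_b(x))\le\lambda_N\quad\text{for all }b.\tag{7}$$

Lemma 1 then shows that all trees are usable, that $\max_i|w_i(x)|\preceq s/s_2$, and that $\|w(x)\|^2\ge1/(2Bs_2\lambda_N)$. So far only Definitions 1 and 2 have been used.

Now condition on a typical training subsample and follow the nodes $A$ containing $x$ until their mass is at most $\lambda_N$. Let $u=vt$ with $0<v<\Gamma(\rho)$. A split along $j$ multiplies $\ell_j(A)^tP(A)^{-u}$ by at most $(1-\alpha')^{t-u}$, and any other split multiplies it by at most $(\alpha')^{-u}$. The expected factor is at most

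$$q(1-\alpha')^{t(1-v)}+(1-q)(\alpha')^{-vt}.$$

This equals one at $t=0$. Its derivative there is negative when $\alpha'$ is close to $\alpha$, because $q(1-v)\rho>(1-q)v$. For a small fixed $t$ we obtain a supermartingale, and so $E\ell_j(S_b(x))^t\le\lambda_N^u+N^{-2}$. As in (4), $R(x)\preceq s^{-\Gamma(\rho)}$. Lemma 5 completes the proof. ∎

### A.3 Proofs for Theorem 3

In both examples, $M=2$ and $(m,l)=(1,0)$. The treatment is a fair coin, $e$ is standard normal, and $X,D,e$ are independent. We take $\mu_0=0$ and a Lipschitz function $\mu_1$ with values in $[0,1]$. By Lemma 3, $\hat V>0$ whp and

$$\hat V\le4\|w\|^2\max_iY_i^2\preceq s/s_2.\tag{8}$$

Independently for each tree and each node position, we draw covariate 1 with probability $q$, and each other covariate with probability $(1-q)/(p-1)\ge q$. A *plan*, independent of the data and across trees, prescribes the cut point. If the plan prescribes nothing at a large node, or if its cut is not balanced, then this node and its large descendants are cut at the sample median of the drawn covariate. Nodes that are not large are leaves.

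The marginals will be continuous, so Definitions 1–3 hold. Every planned cut will leave on each side a mass share of at least some constant exceeding $\alpha$. By Lemma 1(a) and (c), no planned cut of a large node is overruled on a typical subsample.

**Proof of part (a):** Let $P$ be uniform and $\mu_1(x)=x^{(1)}$. Choose $a\in(\alpha,1/2)$ and $v$ such that

$$\Gamma(H(a))<v<\frac{\beta_2-\beta_1}{2\beta_1}.$$

Along covariate 1, the plan gives the left child a share $1-a$ of the side. Along the other covariates it halves the side.

*A random point.* Follow $X_0$ through the infinite planned tree. The decrements of $(\log_2\ell_1,\log_2P)$ are i.i.d. and bounded, with means $qH(a)$ and $1-q+qH(a)$. Consider the node at depth

$$\left\lceil\frac{(1+\eta)\log_2s}{1-q+qH(a)}\right\rceil.$$

By Hoeffding's inequality, whp it has mass at most $1/s$ and first side at least $s^{-v}$. By Lemma 1(c), the actual leaf then contains this node. A union bound gives, whp, $\ell_1(S_b(X_0))\ge s^{-v}$ for all $b$.

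Given its leaf, $X_0^{(1)}$ is uniform on the first side. Hence whp it lies at distance at least $N^{-\eta}s^{-v}$ from both ends of that side, in all $B$ trees. The box $\bigcap_bS_b(X_0)$ then has first side at least $N^{-\eta}s^{-v}$.

Given the data, the subsamples, the trees and this box, $\hat\theta(X_0)$ is constant, while $\theta(X_0)=X_0^{(1)}$ is uniform on its first side. Thus whp $|\hat\theta-\theta|\ge N^{-2\eta}s^{-v}$. Together with (8), this proves that $|T(X_0)|\to\infty$ in probability.

*The origin.* This point always enters the left child. The same use of Hoeffding's inequality, with $H_\infty(a)<H(a)$ in place of $H(a)$, gives whp $\ell_1(S_b(0))\ge s^{-v}$ for all $b$.

By (7) and Lemma 1(a), at least a third of the treated estimation observations in each of these leaves lie in the right half of its first side. Hence whp $E(\hat\theta(0)\mid\mathcal G)\ge s^{-v}/6$. The conditional variance is $\|w(0)\|^2\preceq s/s_2$, and $\theta(0)=0$. Chebyshev's inequality gives $\Pr(\hat\theta(0)>\theta(0))\to1$. ∎

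The argument at the origin needs only $\beta_2>(1+2\Gamma(H_\infty(\alpha)))\beta_1$. The normal approximation can therefore fail at individual points within the range of Theorem 2(a).

The example at the origin also applies to the trees of LM24, which are balanced within each treatment and grown to bounded leaf size. On typical subsamples, the planned cuts are balanced within each treatment by Lemma 1(a). The behaviour on atypical subsamples is irrelevant. If the first node $A$ on the path that is not large is split further in any permitted way, (7) gives

$$\frac{\ell_1(S_b(0))}{\ell_1(A)}\ge\frac{P(S_b(0))}{P(A)}\ge\frac{N^{-\eta}}{s\lambda_N}.$$

This loss is absorbed by slightly increasing $v$.

**Proof of part (b):** Let $Z$ be uniform on $(0,1)$ and let $W$ be an independent Bernoulli variable with mean $\omega$. Put

$$X^{(1)}=\frac{Z+2W}{3},\qquad X^{(j)}=Z\ \ (j\ge2),\qquad \mu_1(x)=\min\{1,\max\{0,3x^{(1)}-1\}\}.$$

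Then $\mu_1(X)=W$. The covariates lie on a lower segment ($W=0$) and an upper segment ($W=1$). A node is described by the intervals $J_0$ and $J_1$ of values of $Z$ that it contains on the two segments. The plan will keep both segments together in a small share of the leaves.

*Constants.* Choose $u$ with $\gamma<u<\min\{1,(1-\beta_1)/(2\beta_1)\}$. Next choose $a\in(\alpha,1/2)$ such that

$$f:=q(1-a)^{1-u}+(1-q)2^u>1.$$

Finally, choose an integer $k$ with $f^{k-1}(1-q)2^{u-1}\ge1$, and $\omega>0$ with $a(1-2^k\omega)>\alpha$.

*The plan.* Draw $U$ uniformly from $[a,1/2]$. Cut the root at $Z=U$, and cut its right child at $Z=U+1/4$. If covariate 1 is drawn at either node, the plan is abandoned. Both cuts leave shares of at least $a$, because $4a(1-a)\le1$.

The plan continues from the node with $J_0=J_1=(U,U+1/4]$, in rounds of $k$ generations:

- A draw of $j\ge2$ cuts at the midpoint of $J_0$. Both children stay in the plan.
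- A draw of $j=1$ cuts off the left share $a$ of $J_0$ from the lower segment. Only the right child, which keeps all of $J_1$, stays in the plan.
- In the last generation of a round, the cuts are the same, but only the right child of a cut along $j\ge2$ stays in the plan.

Each round ends with $J_0=J_1$. In every planned node, $J_0\subset J_1$, the two intervals have the same right endpoint, and $|J_1|\le2^k|J_0|$. The upper segment therefore carries a share between $\omega$ and $2^k\omega$ of the node's mass. Every planned cut leaves at least $a(1-2^k\omega)>\alpha$ on each side, as required.

*The surviving set.* Let $U+\mathcal S$ be the union of the intervals $J_0$ of planned nodes that end a round with $|J_0|\le1/s$. The random set $\mathcal S$ depends only on the draws within the rounds, so it is independent of $U$ and of the first two draws.

Follow a uniform point of $J_0$ through one round. Let $\mathcal E$ be the event that it stays in the plan, and let $\xi$ be the factor by which $|J_0|$ shrinks. On $\mathcal E$ we have $2^{-k}\le\xi\le1/2$, and

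$$E[\xi^{-u};\mathcal E]=f^{k-1}(1-q)2^{u-1}\ge1.$$

Let $\phi(y)$ be the probability that the point stays in the plan until the product of these factors is at most $y$. Then $\phi=1$ on $[1,2^k]$, and $\phi(y)=E[\phi(y/\xi);\mathcal E]$ for $y<1$. Induction over the ranges $2^{-n}\le y\le2^k$ gives $\phi(y)\ge(2^{-k}y)^u$. Consequently,

$$E|\mathcal S|=\tfrac14\phi(4/s)\ge cs^{-u}.$$

*The affected points.* Put $\tau=1/2-a$ and $\chi(z)=\Pr(z\in U+\mathcal S)$. Then $\int_0^1\chi=E|\mathcal S|$, and $\chi\le E|\mathcal S|/\tau$ because $U$ has density $1/\tau$. Hence $\chi\ge E|\mathcal S|/2$ on a set of length at least $\tau/2$. Let $\mathcal X_N$ be the corresponding part of the lower segment. Then $P(\mathcal X_N)\ge(1-\omega)\tau/2$, and $\theta=0$ on $\mathcal X_N$.

Say that a tree *catches* $x\in\mathcal X_N$ if its plan is not abandoned and the $Z$-value of $x$ lies in $U+\mathcal S$. The trees catch $x$ independently, each with probability at least $cs^{-u}$. Since $Bs^{-u}\to\infty$, Chebyshev's inequality shows that at least a share $cs^{-u}/2$ of them do so, with probability tending to one uniformly on $\mathcal X_N$. The share of trees with an atypical subsample is $O_P(N^{-2})$ and is negligible in comparison.

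*The bias.* Consider a tree that catches $x$ and has typical subsamples. By Lemma 1(c), its leaf $S_b(x)$ is a planned node of mass at least $\alpha(\log N)^2/s$. By Lemma 1(a), the tree is usable, and at least a share $\omega/2$ of the treated estimation observations in the leaf have $W=1$. All other trees contribute nonnegative conditional means. Therefore, on $\{X_0\in\mathcal X_N\}$ and outside an event of vanishing probability,

$$E(\hat\theta-\theta\mid\mathcal G)\ge cs^{-u}.$$

By Lemma 3 and (8), both the conditional standard deviation and $\hat V^{1/2}$ are $\preceq N^{-(1-\beta_1)/2}$. By the choice of $u$, this is polynomially smaller than $s^{-u}$. It follows that $\Pr(X_0\in\mathcal X_N,\ T(X_0)\le z)\to0$ for every $z$. Taking $z=0$ gives

$$\liminf_N\int\Delta_N\,dP\ge\frac{(1-\omega)\tau}{4}>0.\qquad∎$$
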